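# A Short Proof of Output Finite-time and Fixed-time Stability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimenko, Efimov and Polyakov obtained sufficient conditions for output finite-time and fixed-time stability of systems with the unboundedness observability property. The conditions involve a sum $V=U+W$ of nonnegative functions, where $U$ measures the output, $V$ decays at a rate given by powers of $U$, and the derivative of $W$ is bounded by suitable other powers of $U$. In the fixed-time case $W$ is also bounded in terms of the output. This note proves both results, under their original assumptions, by one short argument: for large $\lambda$, the function $\min\{U,V/\lambda\}$ satisfies the classical Lyapunov inequality from the initial instant on. The number $\lambda$ depends on the size of the initial state in the finite-time case and is a constant in the fixed-time case.

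**Index Terms.** Output finite-time stability, output fixed-time stability, nonsmooth Lyapunov functions.

## I. Introduction

In adaptive control the plant state has to converge, while the parameter estimates need only stay bounded. The natural Lyapunov candidate is then $V=U+W$, where $U$ measures the regulated output and $W$ the parameter error. Neither $U$ nor $V$ fits the classical finite-time and fixed-time criteria [3], [4]: the function $U$ may grow during the transient, and $V$ need not vanish with the output.

Criteria with a single Lyapunov function are available for partial and output finite-time stability [5], [6]. A two-function criterion for uniform asymptotic output stability is given in [7], where the function playing the role of $U$ must be nonincreasing. The conditions of Zimenko, Efimov and Polyakov [1, Theorems 4 and 5] (see also the conference paper [2]) allow $U$ to grow, and bound the derivative of $W$ instead.

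The proofs in [1], which are the only ones known to the author, follow the trajectory in stages. For finite-time stability, $V$ is used to reach a small invariant sublevel set of $U$, and asymptotic stability is deduced from uniform attractivity. The analysis is then restarted at a later time, and a lemma from [6] is applied to $U$. For fixed-time stability there are three stages, for large, intermediate and small values of $U$, each with its own time estimate.

The present note replaces all these stages by one function,
$$Z=\min\{U,\;V/\lambda\}.$$
It lies between $U/\lambda$ and $U$, so it measures the output. For large $\lambda$, it follows $U$ along the trajectory only where $U$ is known to decrease. One differential inequality, integrated once from $t=0$, then gives boundedness, stability and the settling time in both theorems. No result of [1] or [6] is invoked.

The observation that the derivative of $W$ is dominated by the decay rate for small $U$ (and, in the fixed-time case, for large $U$) comes from [1]. Minima of Lyapunov functions are a standard tool for switched systems [8], [9], and patching a local Lyapunov function with a global one is also a known idea [10]. The contribution here is the choice of $Z$ and the resulting proof. The adaptive controllers of [1] are not revisited.

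Section II fixes the notation. Section III contains the stability notions and a scalar comparison lemma. The two theorems are proved in Section IV, and Section V concludes.

## II. Notation

- $|\cdot|$ is the Euclidean norm, and $\mathbb N=\{1,2,\dots\}$.
- $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\mathcal K_\infty$ of the unbounded ones among them.
- $\mathcal{KL}$ consists of the continuous functions $\beta(r,t)$ that are of class $\mathcal K$ in $r$ and decrease to zero as $t\to\infty$.
- $DF(x)f(x)$ is the derivative of $F$ at $x$ in the direction $f(x)$.
- A dot over a scalar function denotes its upper right Dini derivative in time. A continuous function with $\dot z\le0$ throughout an interval is nonincreasing there.

## III. Preliminaries

Consider the system
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^m, \tag{1}$$
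where $h$ is continuous, $f(0)=0$, $h(0)=0$, and solutions exist and are unique locally in forward time. Let $\Phi(t,x_0)$, $t\in[0,T_s(x_0))$, be the maximal solution from $x_0$. Put $Y(t,x_0)=h(\Phi(t,x_0))$ and $\mathcal Y=\{x:h(x)=0\}$.

As in [1], solutions are taken in the Filippov sense, and a bound on $DF(x)f(x)$ is read as the same bound on $\dot F$ along solutions. Where $f$ is continuous, this is the chain rule. Elsewhere it is the usual convention that the bound holds for all Filippov velocities, which is automatic if $F$ is $C^1$ and the bound is continuous.

**Definition 1 [11]** *The system (1) has the unboundedness observability (UO) property if $T_s(x_0)=\infty$ whenever $Y(\cdot,x_0)$ is bounded on $[0,T_s(x_0))$.*

**Definition 2 [1], [12]** *The system (1) is output globally asymptotically stable (oGAS) if $T_s\equiv\infty$ and, for some $\beta\in\mathcal{KL}$,*
$$|Y(t,x_0)|\le\beta(|x_0|,t)\qquad\forall t\ge0,\ \forall x_0\in\mathbb R^n .$$
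*It is state-independent oGAS (SIoGAS) if this holds with $|h(x_0)|$ in place of $|x_0|$.*

**Definition 3 [1]** *The system (1) is output finite-time stable (OFTS) if it is oGAS and the settling time*
$$T(x_0)=\inf\{\tau\ge0:\ Y(t,x_0)=0\ \ \forall t\ge\tau\}$$
*is finite for every $x_0$. It is output fixed-time stable (OFxTS) if, in addition, $T$ is bounded on $\mathbb R^n$.*

Below, $p$ is a function of class $\mathcal K$ for which
$$G(s)=\int_0^s\frac{dr}{p(r)}$$
is finite for all $s\ge0$. The next lemma is the classical comparison argument (cf. [3]).

**Lemma 1** *Let $\lambda>0$ and $0<c\le\infty$. Let $z:[0,\tau)\to[0,\infty)$ be continuous, with $z(0)<c$ and $\dot z\le-p(z)/\lambda$ whenever $0<z<c$. Then $z$ is nonincreasing, and $z(t)=0$ for $t\ge\lambda G(z(0))$.*

**Proof of Lemma 1** The function $z$ cannot cross any subinterval of $(0,c)$ upwards, since $\dot z\le 0$ while its value lies there. As it starts below $c$, it stays below $c$ and is nonincreasing. If $z(t)>0$, then $G(z)$ has Dini derivative at most $-1/\lambda$ on $[0,t]$, so $0<G(z(t))\le G(z(0))-t/\lambda$. $\blacksquare$

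## IV. Main Result

Both theorems concern functions $U,W:\mathbb R^n\to[0,\infty)$, differentiable on $\mathbb R^n\setminus\mathcal Y$, and their sum $V=U+W$. The common conditions are
$$\xi_1(|h(x)|)\le U(x)\le\xi_2(|h(x)|),\qquad x\in\mathbb R^n, \tag{2}$$
$$DV(x)f(x)\le-p(U(x)),\qquad x\notin\mathcal Y, \tag{3}$$
$$|DW(x)f(x)|\le q(U(x)),\qquad x\notin\mathcal Y, \tag{4}$$
where $\xi_1,\xi_2\in\mathcal K_\infty$ and $q(s)=\sum_{i=1}^Nb_is^{\beta_i}$ with $b_i>0$. The function $W$ is not assumed continuous, or even locally bounded, at points of $\mathcal Y$.

**Lemma 2** *Let (2)–(4) hold, let $\lambda\ge2$, and put $Z=\min\{U,V/\lambda\}$. Then $U$ and $Z$ are continuous on $\mathbb R^n$, and*
$$U/\lambda\le Z\le U. \tag{5}$$
*At every point outside $\mathcal Y$ at which $V\le\lambda U$ or $q(U)\le p(U)/2$, we have*
$$\dot Z\le-p(Z)/\lambda. \tag{6}$$

**Proof of Lemma 2** The bounds (5) follow from $V\ge U$. Continuity follows from differentiability outside $\mathcal Y$, and from $0\le Z\le U\le\xi_2(|h|)$ at points of $\mathcal Y$. The upper right derivative of a minimum is at most that of a function attaining it. Hence
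$$\dot Z\le\begin{cases}\dot V/\lambda\le-p(U)/\lambda&\text{if } V\le\lambda U,\\[2pt] \dot U\le-p(U)+q(U)\le-p(U)/2&\text{otherwise.}\end{cases}$$
Since $\lambda\ge2$ and $p(U)\ge p(Z)$, this gives (6). $\blacksquare$

It remains to choose $\lambda$.

### A. Output Finite-Time Stability

**Theorem 1 ([1, Theorem 4])** *Let the system (1) be UO, and let (2)–(4) hold with $p(s)=as^\alpha$, where $a>0$, $\alpha\in(0,1)$ and $\beta_i>\alpha$ for all $i$. Then the system is OFTS. Moreover, for some continuous nondecreasing function $\Lambda\ge2$,*
$$T(x_0)\le\Lambda(|x_0|)\,\frac{U(x_0)^{1-\alpha}}{a(1-\alpha)}.$$

**Proof of Theorem 1** Since $\beta_i>\alpha$, there is $\vartheta>0$ with $q\le p/2$ on $[0,\vartheta]$. The set $\{U\ge\vartheta\}$ is closed and disjoint from $\mathcal Y$, so $V$ is bounded on its bounded subsets. We can therefore choose a continuous nondecreasing $\Lambda\ge2$ with $V(x)<\Lambda(|x|)\vartheta$ on this set. Fix $x_0$ and take $\lambda=\Lambda(|x_0|)$. Then $Z(x_0)<\vartheta$.

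Wherever $0<Z<\vartheta$, either $V\le\lambda U$ or $U=Z<\vartheta$, so (6) holds. Lemma 1 with $c=\vartheta$, together with (5), gives on $[0,T_s(x_0))$
$$U(\Phi(t,x_0))\le\lambda U(x_0),\qquad Y(t,x_0)=0\ \text{ for } t\ge\lambda G(U(x_0)). \tag{7}$$
Thus the output is bounded, and $T_s(x_0)=\infty$ by UO. Since $G(s)=s^{1-\alpha}/(a(1-\alpha))$, the settling time is bounded as stated.

Finally, let $\chi(r)=r+\max_{|x|\le r}U(x)$, which is of class $\mathcal K_\infty$, and define the $\mathcal{KL}$ function
$$\beta(r,t)=\xi_1^{-1}\big(\Lambda(r)\chi(r)\big)\,e^{\Lambda(r)G(\chi(r))-t}. \tag{8}$$
For $r=|x_0|$, (7) shows that the first factor bounds $|Y(t,x_0)|$ and that the second exceeds $1$ whenever $Y(t,x_0)\ne0$. Hence the system is oGAS. $\blacksquare$

In the applications in [1], the constants in (4) depend on the level of $V$. The same proof covers this situation.

**Corollary 1** *Let $W$ be locally bounded. Then Theorem 1 remains valid if (4) is required only on each set $\{x\notin\mathcal Y:V(x)\le R\}$, $R>0$, with $N$, $b_i$ and $\beta_i>\alpha$ depending on $R$.*

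**Proof of Corollary 1** For $k\in\mathbb N$, let $R_k>0$ bound $V$ on the ball $|x|\le k$, and let $\vartheta_k$ be the threshold $\vartheta$ for the level $R_k$. Choose a continuous nondecreasing $\Lambda\ge2$ with $\Lambda>R_k/\vartheta_k$ on each $[k-1,k]$. If $|x_0|\in[k-1,k]$ and $\lambda=\Lambda(|x_0|)$, then $Z(x_0)<\vartheta_k$. By (3), $V\le R_k$ until the solution first meets $\mathcal Y$, so (7) follows as before up to that time.

On any compact time interval starting at that time, $V$ is bounded along the solution. Hence $\dot U\le-p(U)/2$ whenever $U$ is positive and small enough, and Lemma 1 with $z=U$ shows that $U$ stays zero. Thus (7) holds throughout, and the rest of the proof is unchanged. $\blacksquare$

**Example 1** Apply the control $u=-|x_1|^{1/2}\operatorname{sign}(x_1)-\omega x_1$, $\dot\omega=x_1^2$, to the plant $\dot x_1=\theta x_1+u$ with unknown constant $\theta$. With $x_2=\theta-\omega$, the closed loop is
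$$\dot x_1=-|x_1|^{1/2}\operatorname{sign}(x_1)+x_1x_2,\qquad\dot x_2=-x_1^2,\qquad y=x_1.$$
For $U=x_1^2$ and $W=x_2^2$ we have $\dot V=-2U^{3/4}$, so all solutions are bounded, although $U$ grows wherever $x_2|x_1|^{1/2}>1$. On $\{V\le R\}$ we have $|\dot W|\le2\sqrt R\,U$, which gives $\vartheta=1/(16R^2)$. For $x_0\neq0$, taking $R=|x_0|^2$ and $\lambda=2+16R^3$ ensures $Z(x_0)<\vartheta$. Then (7) yields
$$T(x_0)\le\big(4+32|x_0|^6\big)\,|x_1(0)|^{1/2}.$$

### B. Output Fixed-Time Stability

Here one value of $\lambda$ serves for all initial conditions.

**Theorem 2 ([1, Theorem 5])** *Let the system (1) be UO, and let (2)–(4) hold with $p(s)=a_1s^{\alpha_1}+a_2s^{\alpha_2}$, where $a_1,a_2>0$, $0<\alpha_1<1<\alpha_2$ and $\beta_i\in(\alpha_1,\alpha_2)$ for all $i$. Suppose also that*
$$W(x)\le\sigma(\rho+|h(x)|),\qquad x\in\mathbb R^n, \tag{9}$$
*for some $\sigma\in\mathcal K_\infty$ and $\rho\ge0$. Then the system is OFxTS. Moreover, it is SIoGAS and, with the constant $\lambda$ defined in (10),*
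$$T(x_0)\le\lambda\left(\frac1{a_1(1-\alpha_1)}+\frac1{a_2(\alpha_2-1)}\right).$$

**Proof of Theorem 2** The ratio $q/p$ tends to zero at $0$ and at $\infty$, so $q\le p/2$ outside some interval $[\vartheta,\Theta]\subset(0,\infty)$. Put
$$\lambda=2+\sigma\big(\rho+\xi_1^{-1}(\Theta)\big)/\vartheta. \tag{10}$$
If $\vartheta\le U\le\Theta$, then (2) and (9) give $W\le(\lambda-2)\vartheta$, hence $V\le\lambda U$. By Lemma 2, (6) holds at every point outside $\mathcal Y$, and Lemma 1 with $c=\infty$ gives (7) for every $x_0$.

As before, UO gives $T_s\equiv\infty$, and (8) with $\Lambda\equiv\lambda$ gives oGAS. Using $\xi_2$ in place of $\chi$, with $r=|h(x_0)|$, gives SIoGAS. The bound on $T$ follows from (7) and
$$G(s)\le\int_0^1\frac{dr}{a_1r^{\alpha_1}}+\int_1^\infty\frac{dr}{a_2r^{\alpha_2}}.\qquad\blacksquare$$

**Remark 1** It is noted in [1, Remark 3] that $U$, $W$ and $V$ may all fail to be output Lyapunov functions. Under the conditions of Theorem 2, $Z$ is one, apart from smoothness. It is bounded above and below by $\mathcal K_\infty$ functions of $|h|$, and it satisfies the fixed-time inequality of [4] everywhere outside $\mathcal Y$.

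## V. Conclusions

The output finite-time and fixed-time stability conditions of [1] both reduce to the scalar inequality $\dot Z\le-p(Z)/\lambda$ for $Z=\min\{U,V/\lambda\}$. The two proofs differ only in the choice of $\lambda$. They provide an explicit $\mathcal{KL}$ estimate, and settling-time bounds equal to the classical ones for $W=0$ multiplied by $\lambda$. These bounds are not claimed to be sharper than those obtained stage by stage.
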